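# Dynamic Spectrum Access for Single-Antenna IoT: The Loss Exponent Is the SNR Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the multi-armed bandit (MAB) model of battery-operated spectrum access, a user holds its rate fixed by inverting the channel gain. Known logarithmic bounds on the data volume loss require the energy of a slot to have a finite mean. With a single antenna under Rayleigh or Ricean fading, that mean is infinite. We determine the loss in this case, for any number of channels sensed per slot. Among algorithms that remain asymptotically optimal when the depth of the fades has an unknown limit, the smallest loss with battery energy $\mathcal E$ is $\mathcal E^{\rho+o(1)}$, for an explicit $\rho\in(0,1)$. When one Rayleigh channel is sensed per slot, $\rho$ is the ratio of the second largest to the largest mean signal-to-noise ratio (SNR), whatever the idle probabilities. One algorithm attains this exponent without knowing the fading law. A peak energy limit $b$ restores logarithmic loss, but the optimal coefficient of $\ln\mathcal E$ is then $\Theta(b^\rho)$.**

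***Index Terms*—Dynamic spectrum access, Multi-armed bandit, Channel inversion, Infinite mean.**

## I. Introduction

A battery-operated secondary user (SU) in a cognitive Internet of Things (IoT) pays for learning and for transmission from the same energy supply. In the model of [1], the SU senses $M$ of $N$ channels per slot and transmits at a fixed rate on the idle ones, with a power inversely proportional to the gain. The analysis in [1] uses finitely many power levels, and its fading experiments use four transmit antennas. Many IoT devices have one antenna, so it is natural to ask what the loss is for them.

With one antenna, inverting a Rayleigh channel takes infinite mean power [2]. In $n$ uses the SU meets fades of depth about $1/n$, so a channel with mean SNR $\gamma$ appears to cost an amount proportional to $(\ln n)/\gamma$ per packet. Every channel thus looks worse the longer it is used. If the best channel is used about $\mathcal E$ times, the second best looks cheaper until
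$$\frac{\ln n}{\gamma_2}\approx\frac{\ln\mathcal E}{\gamma_1},\qquad\text{that is,}\qquad n\approx\mathcal E^{\gamma_2/\gamma_1}.$$
We prove that this amount of exploration is both necessary and sufficient.

### A. Related Works

Xia et al. [3] study budgeted bandits with multiple plays and bounded costs. They select the set with the largest ratio of summed confidence bounds, a rule that we adopt. Cayci et al. [4] obtain logarithmic loss for unbounded costs with a moment of order above two. In [5], heavy-tailed costs are controlled by interrupting expensive tasks.

Without a budget, heavy-tailed bandits are usually analyzed under a moment of order above one [6], [7]. The closest phenomenon to ours is due to Do and Nguyen [8]. For an integrable tail of order $1/(x\ln^2x)$, they show that slow convergence of the truncated mean makes the coefficient of the logarithmic regret exponential in the inverse gap. Polynomial regret also occurs as a price of adapting to an unknown range or moment bound [9], [10]. There the exponent is set by the chosen worst-case guarantee, whereas here it is a function of the channels.

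Our energy estimator uses logarithmic smoothing, in the tradition of [11]–[13]. One of our lower bounds uses the change-of-measure method of Lai and Robbins [14].

### B. Motivation and Contributions

When mean costs are infinite, every throughput-to-energy ratio is zero, and the usual benchmark and gaps carry no information. To our knowledge, the optimal instance-dependent loss has not been determined in this regime. We prove the following.

1. The optimal loss has an explicit exponent $\rho$ for every $M$. The comparison is with the best policy that knows the statistics and adapts to the residual energy.
2. For $M=1$, securing a fraction $f$ of the optimum under unknown fade limits costs exactly the exponent $f\rho$.
3. Under a peak energy $b$, the optimal coefficient of $\ln\mathcal E$ is $\Theta(b^\rho)$. The bounded-cost guarantee of [4, Theorem 1] is at least linear in $b$, up to logarithmic factors.

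### C. Organizations and Notations

Section II gives the model and Section III the algorithm and main theorems. Section IV treats specific fading laws, and Section V concludes. Proofs are in the appendices.

*Notations:* $S$ denotes a set of $M$ channels. A set used as a subscript denotes a sum, as in $\theta_S=\sum_{i\in S}\theta_i$. The constant $C$ may change between occurrences. It depends on the underlying channel laws, $N$ and $M$, but not on the policy, on $\mathcal E$, or on the parameters $b$ and $z$ defined below.

## II. System Model and Problem Formulation

### A. System Model

Fix $1\le M<N$. The $k$-th sensing of channel $i$ reveals a pair $(r_{i,k},c_{i,k})\in\{0,1\}\times[1,\infty)$, consisting of the packets delivered and the energy used. The energy unit is a known lower bound on the sensing energy. The pairs are independent across $i$ and $k$, and those of channel $i$ are copies of $(r_i,c_i)$. The two entries of a pair may be dependent. We assume $\theta_i=\mathbb E r_i>0$, and call the list of laws an *instance*.

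In slot $t$, the SU chooses a set $A(t)$ of $M$ channels from its past observations. Its residual energy $\varepsilon(t)$ starts at $\varepsilon(1)=\mathcal E$ and falls by the energy used. Slot $t$ is run if $\varepsilon(t)\ge0$, so the number of slots satisfies $\tau\le\mathcal E+1$. As in [1], the final slot is counted. Discarding it changes any data volume by at most $M$.

### B. Transmission Process

*1) Channel inversion:* Let $G_i$ be the SNR per unit transmit power. The minimum power in [1, Eq. (2)] gives
$$c_i=c_i^{s}+r_i\left(c_i^{o}+\beta/G_i\right).\tag{1}$$
Here $c_i^s$ and $c_i^o$ are the sensing and overhead energies, and $r_i$ indicates an idle channel and is independent of $G_i$. The constant $\beta$ is determined by the rate, bandwidth and slot length.

Suppose that $G_i$ has density $p_i+O(g)$ near $g=0$ with $p_i>0$, as in single-antenna Rayleigh and Ricean fading. Then, with $a_i=\theta_i\beta p_i$,
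$$\mathbb P(c_i>x)=a_i/x+O(x^{-2}),\qquad x\ge1.\tag{2}$$

From now on, $\nu$ is any instance that satisfies (2) with all $a_i>0$ and in which $\theta_S/a_S$ has a unique maximizer $S^*$. Define
$$\lambda=\frac{\theta_{S^*}}{a_{S^*}},\qquad \rho=\max_{S\ne S^*}\frac{\theta_S/\lambda-a_{S\cap S^*}}{a_{S\setminus S^*}}.\tag{3}$$
We have $\rho<1$ because $\theta_S/\lambda<a_S$ for $S\neq S^*$. Some $i\in S^*$ has $\theta_i\le\lambda a_i$, and exchanging it for any outside channel makes the numerator in (3) positive. Hence $\rho>0$.

*2) Peak limit:* The instance $\nu^b$ replaces every outcome with $c_i>b$ by $(0,c_i')$, for a fixed $c_i'\in[1,b]$. This covers both skipping the slot and failing at peak power. We set $\nu^\infty=\nu$. The mean rewards satisfy $\theta_i-C/b\le\theta_i^b\le\theta_i$.

*3) Fade floors:* For $z\in[1,\infty]^N$, the instance $\nu_z$ replaces $c_i$ by $\min(c_i,z_i)$ and keeps $r_i$. For large $z_i$, this means that the fading law holds down to a gain of about $\beta/z_i$, below which the gain never falls.

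### C. Problem Formulation

Let $V^\pi(\mathcal E)$ be the expected data volume of a policy $\pi$. Let $V^*(\mathcal E)$ be its supremum over all policies, including those that know the instance. The data volume loss is
$$R(\mathcal E;\pi)=V^*(\mathcal E)-V^\pi(\mathcal E).$$

A lower bound must exclude policies that simply guess $S^*$. For bounded costs we use the classical condition: $\pi$ is *consistent* if $R(\mathcal E;\pi)=o(\mathcal E^\delta)$ for every $\delta>0$ on every instance with bounded costs.

For $\nu$ itself, and $f\in(0,1]$, we call $\pi$ *$f$-robust* if
$$\liminf_{\mathcal E\to\infty}\ \inf_z\ \frac{V_z^\pi(\mathcal E)}{V_z^*(\mathcal E)}\ge f,\tag{4}$$
where the subscript refers to $\nu_z$. The policy may know $\mathcal E$ and even $\nu$, but not $z$. Thus $1$-robustness asks for first-order optimality wherever the fading law stops being valid. It imposes no rate of convergence.

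### D. Performance Benchmark

Let $K$ be the number of slots with $A(t)\ne S^*$. Although mean costs are infinite, the loss is comparable to $\mathbb EK$.

**Lemma 1:** On $\nu$, put $\Delta_S=\theta_{S^*}a_S/a_{S^*}-\theta_S$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be its extremes over $S\ne S^*$. There is an instance-dependent $C_0$ such that, for all $\pi$ and $\mathcal E$,
$$\tfrac12\Delta_{\min}\mathbb EK-C_0\le R(\mathcal E;\pi)\le2\Delta_{\max}\mathbb EK+C_0.\tag{5}$$
The same holds for any instance with finite means $\mu_i=\mathbb Ec_i$ and a unique maximizer $S^*$ of $\theta_S/\mu_S$, with $\mu$ in place of $a$.

The next lemma gives the size of the optimum. Let $m_i(y)=\mathbb E\min(c_i,y)$ under $\nu$, and put
$$B=\frac{\mathcal E}{\sqrt{\ln\mathcal E}},\qquad\mu_i^z=m_i(\min(z_i,B)),\qquad\Lambda_z=\max_S\frac{\theta_S}{\mu_S^z}.$$

**Lemma 2:** On $\nu_z$, uniformly over $z$ and over policies,
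$$\mathbb E\sum_{t\le\tau}\mu^z_{A(t)}=(1+o(1))\mathcal E,\qquad V_z^*(\mathcal E)=(1+o(1))\Lambda_z\mathcal E.\tag{6}$$
In particular, on $\nu$ we have $V^*(\mathcal E)\sim\lambda\mathcal E/\ln\mathcal E$ and $\mathbb E\tau=O(\mathcal E/\ln\mathcal E)$.

*Proof:* Both lemmas are proved in Appendix B. ■

## III. Algorithm Design and Performance Analysis

### A. Algorithm Design

One deep fade can dominate a sample mean for a long time. The algorithm $\pi$-Logarithmic Smoothing ($\pi$-LS) therefore passes each energy through a logarithm, at several scales.

Fix $f\in(0,1]$, with default $f=1$, and assume $\mathcal E\ge3$. Put $\ell=3\ln\mathcal E$ and $\mathcal Y=\{1,2,4,\dots\}\cap[1,\mathcal E^f]$. After $n$ samples of channel $i$, define
$$\bar\theta_{i,n}=\frac1n\sum_{k\le n}r_{i,k}+\sqrt{\frac\ell n},\tag{7}$$
$$\underline\mu_{i,n}=\max\Big\{1,\ \max_{y\in\mathcal Y}\frac yn\Big(\sum_{k\le n}\ln\big(1+\tfrac{c_{i,k}}y\big)-3\ell\Big)\Big\}.\tag{8}$$
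We omit $n$ when it is the current sample count.

**Algorithm 1** $\pi$-LS

1. Sense every channel at least once in the first $\lceil N/M\rceil$ slots, energy permitting.
2. While $\varepsilon(t)\ge0$, select a set $A(t)$ that maximizes $\bar\theta_S/\underline\mu_S$.
3. After each slot, update (7) and (8) for the sensed channels.

The estimator (8) is controlled by two transforms of the cost law,
$$\phi_i(y)=\mathbb E\frac{c_iy}{c_i+y},\qquad\psi_i(y)=2y\,\mathbb E\big[\sqrt{1+c_i/y}-1\big].$$
Both are at most $\mathbb Ec_i$.

**Lemma 3:** On any instance, there is an event $\Omega$ of probability at least $1-C/\mathcal E$ on which, for all $i$ and $1\le n\le\mathcal E+1$,
$$\theta_i\le\bar\theta_{i,n}\le\theta_i+2\sqrt{\ell/n},\tag{9}$$
$$\max_{y\in\mathcal Y}\Big(\phi_i(y)-\frac{4y\ell}n\Big)\le\underline\mu_{i,n}\le\max\Big\{1,\max_{y\in\mathcal Y}\Big(\psi_i(y)-\frac{y\ell}n\Big)\Big\}.\tag{10}$$
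Here $\theta_i,\phi_i,\psi_i$ refer to that instance. For $\nu^b$, put $H=\min(b,\mathcal E^f)$ and $L(n)=\ln\max\{1,\min(n/\ell,H)\}$. Then on $\Omega$,
$$|\underline\mu_{i,n}-a_iL(n)|\le C.\tag{11}$$

*Proof:* See Appendix A. ■

### B. Performance Analysis on Data Volume Loss

**Theorem 1:** The algorithm $\pi$-LS has the following loss.

(a) On $\nu$,
$$R(\mathcal E;\pi)=O\Big(\ln\mathcal E\cdot\min\{\mathcal E^f,\ \mathcal E/\ln^2\mathcal E\}^{\rho}\Big).$$
For $f=1$, this is $O\big(\mathcal E^\rho(\ln\mathcal E)^{1-2\rho}\big)$.

(b) On $\nu^b$, for every sufficiently large finite $b$,
$$\limsup_{\mathcal E\to\infty}R(\mathcal E;\pi)/\ln\mathcal E\le Cb^\rho.$$

*Proof:* See Appendix C. ■

The algorithm also meets both requirements of Section II-C.

**Theorem 2:** (a) $\pi$-LS with parameter $f$ is $f$-robust for every $\nu$.

(b) Its loss is $O(\ln\mathcal E)$ if the costs are bounded, so it is consistent. The same bound holds if the means are finite and the best set is unique.

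*Proof:* See Appendix D. Part (b) is the routine optimism argument, included for the comparisons below. ■

For the converse, let $S^\circ$ attain the maximum in (3). Put $D=S^\circ\setminus S^*$ and
$$\sigma(f)=\frac{f\theta_{S^\circ}/\lambda-a_{S^\circ\cap S^*}}{a_D}.$$
Then $\sigma(1)=\rho$ for every $M$, and $\sigma(f)=f\rho$ for $M=1$.

**Theorem 3:** (a) If $\pi$ is $f$-robust and $0<\sigma<\sigma(f)$, then on $\nu$ we have $R(\mathcal E;\pi)\ge\mathcal E^\sigma$ for all large $\mathcal E$.

(b) For every sufficiently large finite $b$, every consistent $\pi$ satisfies, on $\nu^b$,
$$\liminf_{\mathcal E\to\infty}R(\mathcal E;\pi)/\ln\mathcal E\ge b^\rho/C.$$

*Proof:* See Appendix E. ■

Hence the optimal loss of a $1$-robust policy is $\mathcal E^{\rho+o(1)}$, and the optimal logarithmic coefficient under a peak limit is $\Theta(b^\rho)$.

### C. Complexity Analysis

*1) Space Complexity:* The SU stores one running sum per channel and scale, which is $O(N\ln\mathcal E)$ numbers.

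*2) Computational Complexity:* The updates take $O(M\ln\mathcal E)$ operations per slot. The set selection is the fractional program that is solved in polynomial time in [3].

## IV. Evaluation under Fading Models

The results of this section are analytical.

### A. The Channel Fading Model

For Rayleigh fading with $\mathbb EG_i=\gamma_i$, we have $p_i=1/\gamma_i$, so $\theta_i/a_i=\gamma_i/\beta$. Substituting this into (3) and Theorems 1–3 gives the following.

**Corollary 1:** Let $M=1$, and let the channels follow (1) with single-antenna Rayleigh fading and $\gamma_1>\gamma_2\ge\dots\ge\gamma_N$. The optimal loss among $f$-robust policies is
$$\mathcal E^{\,f\gamma_2/\gamma_1+o(1)},$$
for all positive idle probabilities and all sensing and overhead energies.

For $f=1$, SNR gaps of 1, 3 and 6 dB give exponents of about $0.79$, $0.50$ and $0.25$. For Ricean fading with factors $\mathcal K_i$, the corollary holds with $\gamma_i$ replaced by $1/p_i=\gamma_ie^{\mathcal K_i}/(1+\mathcal K_i)$.

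If $G_i$ is instead a sum of two or more independent exponential branch gains, then $\mathbb E[1/G_i]<\infty$. By Theorem 2(b), a second antenna therefore reduces the loss to $O(\ln\mathcal E)$ whenever the best set is unique.

### B. The Peak-Limited Model

By (2), a peak limit $b$ causes outage with probability $P_{\rm out}=\Theta(1/b)$. The optimal coefficient of $\ln\mathcal E$ is therefore $\Theta(P_{\rm out}^{-\rho})$ as the outage target tends to zero.

### C. Performance Comparison

The index of [1], taken with plain sample means $\hat\theta_i$ and $\hat c_i$ after $T_i$ samples, is
$$g_i(t)=\frac1\alpha\frac{\hat\theta_i}{\hat c_i}+\sqrt{\frac{\alpha_1\ln t}{T_i}}.$$
It was designed for finitely many power levels. On $\nu$ its loss exponent is $1$, however well separated the channels are.

**Proposition 1:** Let $M=1$ and fix $\alpha,\alpha_1>0$. The policy that senses each channel once and then maximizes $g_i(t)$ has loss at least a positive constant times $\mathcal E/\ln^7\mathcal E$ on $\nu$, for all large $\mathcal E$.

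*Proof:* See Appendix F. ■

## V. Conclusion

For a single-antenna user that inverts its channels, the cost of learning is a power of the battery energy. The exponent is given by (3), and it also governs the logarithmic coefficient under a peak limit. Without a peak limit, our bounds match in the exponent but not in lower-order factors, and the converse does not cover a user that trusts a parametric fading law at every depth. The exact trade-off for $f<1$ and $M>1$ remains open.

## Appendix A: Preliminary Conclusion and Proof of Lemma 3

**Lemma 4:** Under $\nu^b$, each of $\mathbb E\min(c_i,y)$, $\phi_i(y)$ and $\psi_i(y)$ equals $a_i\ln\min(y,b)+O(1)$, uniformly in $y\ge1$ and $b\in[1,\infty]$.

*Proof:* Under $\nu^b$, the tail $\mathbb P(c_i>x)$ is at most $C/x$. It vanishes for $x\ge b$ and equals $a_i/x+O(x^{-2}+b^{-1})$ on $[1,b)$. Integrating over $[0,y]$ proves the first claim.

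The other two quantities equal $\int_0^\infty k(x/y)\mathbb P(c_i>x)\,dx$, with $k(s)=(1+s)^{-2}$ and $k(s)=(1+s)^{-1/2}$ respectively. Both kernels satisfy $0\le1-k(s)\le2s$ and $k(s)\le s^{-1/2}$. Each integral thus differs from $\mathbb E\min(c_i,y)$ by at most
$$\int_0^y\frac{2x}y\frac Cx\,dx+\int_y^\infty\sqrt{\frac yx}\,\frac Cx\,dx=4C.\qquad■$$

*Proof of Lemma 3:* For fixed $i$ and $n$, Hoeffding's inequality shows that (9) fails with probability at most $2e^{-2\ell}$. For fixed $y$, let $Z=\sum_{k\le n}\ln(1+c_{i,k}/y)$. Then
$$\mathbb Ee^{-Z}=\Big(1-\frac{\phi_i(y)}y\Big)^n\le e^{-n\phi_i(y)/y},\qquad\mathbb Ee^{Z/2}=\Big(1+\frac{\psi_i(y)}{2y}\Big)^n\le e^{n\psi_i(y)/(2y)}.$$
By Markov's inequality, except with probability $2e^{-\ell}$,
$$n\phi_i(y)/y-\ell\le Z\le n\psi_i(y)/y+2\ell.$$
A union bound over at most $N(\mathcal E+1)(1+\log_2\mathcal E)$ triples $(i,n,y)$ gives (9) and (10).

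The lower bound in (11) is trivial for $n<\ell$. Otherwise, take the largest $y\in\mathcal Y$ with $y\le\min(n/\ell,H)$. Then $4y\ell/n\le4$, and Lemma 4 gives $\phi_i(y)\ge a_iL(n)-C$.

For the upper bound, Lemma 4 gives
$$\psi_i(y)-y\ell/n\le a_i\ln\min(y,b)-y\ell/n+C.$$
For $y\in\mathcal Y$, this is at most $a_i\ln H+C$. It is also at most $a_i\ln(n/\ell)+\sup_{s>0}(a_i\ln s-s)+C$, and the supremum is finite. ■

## Appendix B: Proofs of Lemmas 1 and 2

The event $\{t\le\tau\}$ and the set $A(t)$ are determined before the outcomes of slot $t$. In an expected sum over $t\le\tau$, we may therefore replace each term by its conditional mean. In particular, $V^\pi=\mathbb E\sum_{t\le\tau}\theta_{A(t)}$.

*Proof of Lemma 1:* Let $X_1,X_2,\dots$ be independent copies of $c_{S^*}$, and let
$$U(x)=\sum_{n\ge0}\mathbb P(X_1+\dots+X_n\le x).$$
Then $U(x)=0$ for $x<0$, and $U(x)=1+\mathbb EU(x-X_1)$ for $x\ge0$. Let $h$ be the span of $X_1$ if it is arithmetic, and $h=1$ otherwise. Blackwell's renewal theorem [15, Section XI.1] states that
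$$u(x):=\frac{U(x+h)-U(x)}h\longrightarrow\frac1{\mathbb EX_1}\quad\text{as }x\to\infty,$$
where the limit is $0$ if the mean is infinite. Since $u$ is locally bounded and vanishes below $-h$, it is bounded. Define
$$W(x)=\frac{\theta_{S^*}}h\int_0^hU(x+v)\,dv=\theta_{S^*}\int_{-\infty}^xu(s)\,ds,$$
$$J_S(x)=\int_0^\infty u(x-y)\,\mathbb P(c_S>y)\,dy.$$
By Fubini's theorem, $\mathbb E[W(x)-W(x-c_S)]=\theta_{S^*}J_S(x)$. Hence $J_S$ is locally bounded, and the renewal equation gives $J_{S^*}(x)=1$ for $x\ge0$.

With finite means, dominated convergence gives $J_S(x)\to\mu_S/\mu_{S^*}$.

On $\nu$, we first note that $\mathbb P(c_S>y)\sim a_S/y$. The lower bound follows from $c_S\ge\max_{i\in S}c_i$. For the upper bound, fix $\delta\in(0,1)$. The event $c_S>y$ requires either one cost above $(1-\delta)y$ or two costs above $\delta y/M$, and the latter has probability $O(y^{-2})$.

Thus, for any $\delta>0$, the ratio $\mathbb P(c_S>y)/\mathbb P(c_{S^*}>y)$ is within $\delta$ of $a_S/a_{S^*}$ beyond some $y_0$. Since $u(x)\to0$, the range $y\le y_0$ contributes $o(1)$ to both $J_S(x)$ and $J_{S^*}(x)=1$. It follows that $J_S(x)\to a_S/a_{S^*}$.

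In both cases, $d_S(x):=\theta_{S^*}J_S(x)-\theta_S$ tends to $\Delta_S$, and $d_{S^*}(x)=0$ for $x\ge0$. Telescoping $W$ along a run gives
$$W(\mathcal E)-V^\pi(\mathcal E)=\mathbb E\sum_{t\le\tau}d_{A(t)}(\varepsilon(t))+\mathbb EW(\varepsilon(\tau+1)).$$
The last term lies in $[0,W(0)]$. Choose $x_0$ such that $\Delta_S/2\le d_S(x)\le2\Delta_S$ for all $S$ and $x\ge x_0$. At most $x_0+1$ slots start with energy below $x_0$, and $d_S$ is bounded on $[0,x_0]$. So, uniformly in $\pi$ and $\mathcal E$,
$$\tfrac12\Delta_{\min}\mathbb EK-O(1)\le W(\mathcal E)-V^\pi(\mathcal E)\le2\Delta_{\max}\mathbb EK+O(1).$$
The left inequality, applied to all policies, gives $V^*\le W+O(1)$. The right one, applied to the policy that always selects $S^*$, gives $V^*\ge W-O(1)$. This proves (5). ■

*Proof of Lemma 2:* Let $Z$ be the total energy of the run after each individual cost is truncated at $B$. Then $\mathbb EZ=\mathbb E\sum_{t\le\tau}\mu^z_{A(t)}$. We always have $Z\le\mathcal E+MB$, and $Z>\mathcal E$ unless some observed cost exceeds $B$.

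A sample of channel $i$ exceeds $B$ with probability at most $C\mu_i^z/(B\ln B)$. Indeed, the probability is zero if $z_i\le B$, and otherwise (2) and Lemma 4 apply. The probability that some observed cost exceeds $B$ is therefore at most
$$\frac{C\,\mathbb EZ}{B\ln B}\le\frac{C(\mathcal E+MB)}{B\ln B}=o(1).$$
This proves the first part of (6). The second follows from $\theta_S\le\Lambda_z\mu_S^z$, with equality for a maximizing set. The claims for $\nu$ follow by taking all $z_i=\infty$, since $m_i(B)\sim a_i\ln\mathcal E$. ■

We also record an estimate for instances with costs at most $b<\infty$, which allows ties. Let $\Lambda=\max_S\theta_S/\mu_S$. The total energy used lies in $(\mathcal E,\mathcal E+Mb]$, so both $V^*$ and $V^\pi+\mathbb E\sum_{t\le\tau}(\Lambda\mu_{A(t)}-\theta_{A(t)})$ lie in $[\Lambda\mathcal E,\Lambda(\mathcal E+Mb)]$. Hence
$$\Big|R(\mathcal E;\pi)-\mathbb E\sum_{t\le\tau}\big(\Lambda\mu_{A(t)}-\theta_{A(t)}\big)\Big|\le\Lambda Mb.\tag{12}$$

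## Appendix C: Proof of Theorem 1

Consider $\nu^b$ with $b$ large or infinite, and work on $\Omega$. Put $Q=\binom NM$ and assume $K\ge1$. Let $n+1$ be the largest number of times that any set other than $S^*$ is selected, so that $K\le Q(n+1)$. If $n<\max(\ell,N)$, then $K\le C\ell$.

Otherwise, let $S\ne S^*$ be the first such set to be selected for the $(n+1)$-th time, and let $t$ be that slot. It comes after the initialization. Let $n'$ be $n$ plus the number of selections of $S^*$ before $t$, so that $n\le n'\le\tau$. Before slot $t$:

- each channel of $S\setminus S^*$ has at least $n$ samples;
- each channel of $S\cap S^*$ has at least $n'$ samples;
- each channel has at most $Qn'$ samples.

Put $p=L(n)$ and $q=L(n')$. Since $L$ is nondecreasing and $L(Qn')\le q+\ln Q$, (11) gives
$$\underline\mu_S\ge a_{S\setminus S^*}\,p+a_{S\cap S^*}\,q-C,\qquad\underline\mu_{S^*}\le a_{S^*}q+C.$$
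Both $\sqrt{\ell/n}$ and $1/b$ are at most $e^{-p/2}$. For large $b$, (9) therefore gives
$$\bar\theta_S/\bar\theta_{S^*}\le\theta_S/\theta_{S^*}+Ce^{-p/2}.$$
The selection of $S$ implies $\underline\mu_S\le(\bar\theta_S/\bar\theta_{S^*})\,\underline\mu_{S^*}$. Combining these inequalities,
$$a_{S\setminus S^*}\,p\le(\theta_S/\lambda-a_{S\cap S^*})\,q+Ce^{-p/2}q+C.$$
By (3), $p\le\rho q+Ce^{-p/2}q+C$. If $p>\rho q$, then $e^{-p/2}q\le pe^{-p/2}/\rho\le1/\rho$. In every case, then,
$$p\le\rho q+C_1,$$
with $C_1$ independent of $b$ and $\mathcal E$.

Take $b$ and $\mathcal E$ large enough that $(1-\rho)\ln H>C_1$. Since $q\le\ln H$, we get $p<\ln H$, and so $p=\ln(n/\ell)$. Thus $n\le e^{C_1}\ell\min(\tau/\ell,H)^\rho$.

The complement of $\Omega$ contributes at most $C$ to $\mathbb EK$. Jensen's inequality now gives
$$\mathbb EK\le C\ell\big(1+\min(\mathbb E\tau/\ell,\,H)^\rho\big).\tag{13}$$
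For $b=\infty$, part (a) follows from (13) and Lemmas 1 and 2.

For finite $b$, the mean costs are $a_i\ln b+O(1)$ by Lemma 4, and $\theta_i^b\to\theta_i$. So for large $b$, the set $S^*$ is the unique best set of $\nu^b$, and its gaps in Lemma 1 are within a factor $2$ of those of $\nu$. Part (b) follows from (5) and (13). ■

## Appendix D: Proof of Theorem 2

(a) Consider $\nu_z$. All $o(1)$ terms below are uniform in $z$. On $\Omega$, for every sample size,
$$\underline\mu_{i,n}\le(1+o(1))\mu_i^z.\tag{14}$$
If $z_i\le B$, this follows from (10), because $\max\{1,\psi_i(y)\}\le m_i(z_i)=\mu_i^z$. If $z_i>B$, the floor only lowers $\psi_i$, so Lemma 4 gives $\psi_i(y)\le a_i\ln\mathcal E+C=(1+o(1))\mu_i^z$ for $y\in\mathcal Y$.

Now let $n\ge n_0:=\mathcal E/\ln^2\mathcal E$. Take the largest $y\in\mathcal Y$ with $y\le\mathcal E^f/\ln^4\mathcal E$, and put $w=y/\ln\mathcal E$. Then $4y\ell/n=o(1)$. Since $x\mapsto xy/(x+y)$ is increasing,
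$$\phi_i(y)\ge\frac{m_i(\min(z_i,w))}{1+1/\ln\mathcal E}.$$
If $z_i\le w$, the numerator equals $\mu_i^z$. Otherwise it equals $(f+o(1))a_i\ln\mathcal E\ge(f-o(1))\mu_i^z$. As $\mu_i^z\ge1$, (9) and (10) give
$$\underline\mu_{i,n}\ge(f-o(1))\mu_i^z,\qquad\bar\theta_{i,n}\le(1+o(1))\theta_i.\tag{15}$$

By (9) and (14), the largest index $\bar\theta_S/\underline\mu_S$ is at least $(1-o(1))\Lambda_z$. By (15), a slot in which all selected channels have at least $n_0$ samples therefore satisfies
$$\theta_{A(t)}\ge(f-o(1))\Lambda_z\mu^z_{A(t)}.$$
There are at most $N(n_0+1)$ other slots, and $\mu^z_S\le C\ln\mathcal E$ for every $S$. Those slots and the complement of $\Omega$ together contribute $o(\mathcal E)$ to the first expectation in (6). Hence $V_z^\pi\ge(f-o(1))\Lambda_z\mathcal E$, and Lemma 2 gives (4).

(b) On $\Omega$ we have $\underline\mu_i\le\mu_i$ and $\bar\theta_i\ge\theta_i$, so the largest index is at least $\Lambda=\max_S\theta_S/\mu_S$. Given $\delta>0$, monotone convergence provides a fixed power of two $y$ with $\phi_i(y)\ge\mu_i-\delta$ for all $i$. It belongs to $\mathcal Y$ for large $\mathcal E$.

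By (9) and (10), there is a constant $\kappa$ such that $\underline\mu_{i,n}\ge\mu_i-2\delta$ and $\bar\theta_{i,n}\le\theta_i+\delta$ whenever $n\ge\kappa\ell$. For small $\delta$, a strictly suboptimal set can then be selected only if one of its channels has fewer than $\kappa\ell$ samples. This happens in $O(\ell)$ slots, and the complement of $\Omega$ adds $O(1)$ slots in expectation. Apply (12) for bounded costs, and Lemma 1 otherwise. ■

## Appendix E: Proof of Theorem 3

(a) Suppose that $R(\mathcal E;\pi)<\mathcal E^\sigma$ along an unbounded sequence of budgets. By Lemma 1, $\mathbb EK=O(\mathcal E^\sigma)$ along it. Choose $s\in(\sigma,\sigma(f))$. Set $z_j=\mathcal E^s$ for $j\in D$ and $z_j=\infty$ otherwise.

Run $\pi$ on $\nu$ and on $\nu_z$ with the same underlying samples and internal randomness. The runs coincide unless a channel of $D$ shows a cost above $\mathcal E^s$ in the first run. Such channels are sensed only when $A(t)\ne S^*$, so this has probability at most $C\mathcal E^{-s}\,\mathbb EK=O(\mathcal E^{\sigma-s})$. Data volumes are at most $M(\mathcal E+1)$, so Lemma 2 gives
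$$V_z^\pi\le V^\pi+O(\mathcal E^{1+\sigma-s})\le(\lambda+o(1))\frac{\mathcal E}{\ln\mathcal E}.$$
On the other hand, Lemmas 2 and 4 give
$$V_z^*\ge(1-o(1))\frac{\theta_{S^\circ}}{a_{S^\circ\cap S^*}+sa_D}\cdot\frac{\mathcal E}{\ln\mathcal E}.$$
Along the sequence, $V_z^\pi/V_z^*$ is thus at most $\lambda(a_{S^\circ\cap S^*}+sa_D)/\theta_{S^\circ}+o(1)$. The constant is below $f$ because $s<\sigma(f)$. This contradicts (4).

(b) Put $y=b^\rho/\kappa$, where the constant $\kappa>1$ is chosen below and $b$ is large enough that $y\ge1$. Form $\nu'$ from $\nu^b$ as follows. For each $j\in D$, keep a cost $c$ with probability $\min(1,y/c)$, and otherwise replace it by $1$. Rewards are unchanged.

As measures, $\nu_j'\ge\min(1,y/c)\,\nu_j^b$. The Kullback–Leibler divergence therefore satisfies
$$\mathrm{KL}(\nu_j^b\|\nu_j')\le\mathbb E\ln\max(1,c_j/y)=\int_y^\infty\frac{\mathbb P(c_j>x)}x\,dx\le\frac Cy.\tag{16}$$
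The new mean cost of channel $j$ is at most $1+\mathbb E\min(c_j,y)\le a_j\ln y+C$. Using $a_{S^\circ\cap S^*}+\rho a_D=\theta_{S^\circ}/\lambda$ and $\theta_i^b=\theta_i+O(1/b)$, we obtain
$$\frac{\mu'_{S^\circ}}{\theta^b_{S^\circ}}\le\frac{\ln b}\lambda-\frac{a_D}M\ln\kappa+C,\qquad\frac{\mu'_{S^*}}{\theta^b_{S^*}}\ge\frac{\ln b}\lambda-C,$$
with $C$ independent of $\kappa$. Fix $\kappa$, independently of $b$, so large that $S^*$ is strictly suboptimal in $\nu'$.

Let $F$ be the event that $S^*$ is selected at least $\mathcal E/(2Mb)$ times. Since $\tau>\mathcal E/(Mb)$, the complement of $F$ implies $K>\mathcal E/(2Mb)$. Recall that $S^*$ is the unique best set of $\nu^b$. Consistency, (12) and Markov's inequality give, for every $\delta>0$,
$$\mathbb P_{\nu^b}(F^c)+\mathbb P_{\nu'}(F)=o(\mathcal E^{\delta-1}).$$

The Bretagnolle–Huber inequality [16, Theorem 14.2] bounds the left side below by $\frac12e^{-I}$, where $I$ is the divergence between the laws of the two runs. Let $T_j$ count the samples of channel $j$. By the chain rule and (16),
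$$I=\sum_{j\in D}\mathbb E_{\nu^b}[T_j]\,\mathrm{KL}(\nu_j^b\|\nu_j')\le\frac Cy\,\mathbb E_{\nu^b}K.$$
Hence $\liminf\mathbb E_{\nu^b}K/\ln\mathcal E\ge y/C$. The gaps of $\nu^b$ are bounded below uniformly in large $b$, as shown in Appendix C, so Lemma 1 completes the proof. ■

## Appendix F: Proof of Proposition 1

Let $S^*=\{1\}$, $v=\ln\mathcal E$ and $n_1=\lceil v^4\rceil$. Let $F_1$ be the event that $c_{1,1}>v^6$ and $\sum_{k\le n_1}c_{1,k}\le\mathcal E/2$. By (2) and a union bound, for large $\mathcal E$,
$$\mathbb P(F_1)\ge\frac{a_1}{2v^6}-\frac{Cn_1^2}{\mathcal E}\ge\frac{a_1}{3v^6}.$$

Let $F_2$ be the event that, for all $n\ge1$ and all $j\ne1$,
$$\frac1n\sum_{k\le n}r_{2,k}\ge\frac{\theta_2}2,\qquad\frac1n\sum_{k\le n}\min(c_{j,k},\mathcal E)\le\kappa v.$$
The first condition has a fixed probability $p_0>0$, because a random walk with positive drift stays nonnegative with positive probability. For the second, we use the maximal inequality $\mathbb P(\sup_nn^{-1}\sum_{k\le n}Y_k>x)\le\mathbb EY_1/x$ for i.i.d. nonnegative $Y_k$. By Lemma 4, a large constant $\kappa$ makes the failure probability at most $p_0/2$. Thus $\mathbb P(F_2)\ge p_0/2$, and $F_2$ is independent of $F_1$.

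Work on $F_1\cap F_2$. Every cost observed before a decision is at most $\mathcal E$, so $g_2(t)\ge\theta_2/(2\alpha\kappa v)$ at every decision after the initialization. With exactly $n_1$ samples, channel 1 has $g_1(t)=O(v^{-3/2})$ for all $t\le\mathcal E+1$. For large $\mathcal E$, it is therefore sensed at most $n_1$ times and uses at most $\mathcal E/2$ energy.

The costs of the whole run, each truncated at $\mathcal E$, sum to at least $\mathcal E$. Hence $\kappa vK\ge\mathcal E/2$ on $F_1\cap F_2$, and
$$\mathbb EK\ge\frac{a_1p_0}{12\kappa}\cdot\frac{\mathcal E}{v^7}.$$
Lemma 1 completes the proof. ■
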